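\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Image}{\operatorname{Im}}
\newcommand{\Lest}{L_{\textup{est}}}
\newcommand{\Lf}{L_{\textup{f}}}
\newcommand{\Klqg}{K_{\textup{LQG}}}
\newcommand{\Klqr}{K_{\textup{LQR}}}
\newcommand{\Krow}{K_{\textup{row}}}
\newcommand{\Kpinv}{K_{\textup{pinv}}}
\newcommand{\oprocend}{\unskip\hfill$\square$}

\begin{document}

\title{\bf A Short Proof of the Data-Driven\\
  Separation Principle for LQG Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Guo, Al Makdah, Krishnan, and Pasqualetti showed that the Linear
  Quadratic Gaussian (LQG) controller, written as a static gain on a
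  window of past inputs and outputs, is the product of a control
  matrix and a cost-independent estimation matrix. Their proof treats
  one input at a time, and assumes that the Kalman filter is
  observable from each row of the regulator gain. In this paper we
  give a shorter proof: apply the characteristic polynomial of the
  filter to the sequence of state estimates, and multiply by the
  regulator gain. This shows that the product generates the optimal
  inputs, with no observability assumption on the controller. Under
  the original assumption, one substitution shows that the product is
  the very matrix they construct. Under that assumption and with two
  or more inputs, we also show that the product equals the
  pseudoinverse formula for the static gain exactly when the filter
  matrix is nilpotent.
\end{abstract}

\section{Introduction}\label{sec: introduction}
The separation principle splits Linear Quadratic Gaussian (LQG)
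control into a Kalman filter, which does not depend on the cost, and a
Linear Quadratic Regulator (LQR), which does not depend on the noise
\cite{ZDG}. When a controller is learned from demonstrations, it is
convenient to write it instead as a static gain on recent inputs and
outputs. Guo et al.\ \cite[Theorem 3.1]{GAKP} proved that separation
survives this change of form: the static gain has a right factor that
is common to all quadratic costs. Their results on transferring a
controller between tasks rest on this factorization.

In this paper we derive the factorization directly from the filter
recursion. The obstacle to a static gain is the state of the filter at
the start of the window, which does not appear in the data. The
original proof reconstructs this state, once for each input. We cancel
it instead, and we do so before closing the feedback loop, so that the
cost has not yet entered the calculation.

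\noindent
\textbf{Related work.} The static form of the LQG controller is
obtained in \cite[Lemma 5.3]{AKKP} from the pseudoinverse of an
observability matrix, a method also used for the LQR problem in
\cite{GP}. The proof in \cite{GAKP}, which is the only proof of the
factorization known to us, has four steps. It inverts one
observability matrix per input, removes these inverses with the
Cayley--Hamilton theorem, extracts the regulator gain from two block
Toeplitz matrices by a Kronecker identity, and reassembles the rows.
Input-output histories are also used for policy gradient and
multi-task LQG design \cite{FTA,TFSPA}. In \cite{FTA} the initial
filter state is left as a truncation error, whereas the identities
below are exact. The cancellation that we use is not new: it is the
classical passage from a state-space model to a difference equation
through the characteristic polynomial \cite{Kailath}; see
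\cite[Proposition 17]{RAH} for a recent statement and \cite{VDM} for a
multidimensional version. Our observation is that, when applied to the
state of the Kalman filter with the control treated as a free input,
it produces the first block row of the estimation matrix of
\cite{GAKP}, after which no matrix manipulation remains.

\noindent
\textbf{Contribution of the paper.} First, we prove the factorization
for all inputs at once, using only the solution formula of a linear
recursion and the Cayley--Hamilton theorem. The proof that the product
generates the optimal inputs inverts no matrix, and drops the
observability and controllability assumptions that \cite{GAKP} places
on the controller. Second, under the observability assumption of
\cite{GAKP}, we identify the product with the gain constructed there,
so that the original theorem is recovered in full. Third, under the
same assumption and with several inputs, we show that this gain
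differs from the pseudoinverse formula unless the filter matrix is
nilpotent, although both generate the same inputs. We do not revisit
the sample complexity results of \cite{GAKP}.

\section{Problem formulation and preliminary results}\label{sec: setup}
We adopt the setting of \cite{GAKP}. The plant is
\begin{align*}
  x(t+1) &= Ax(t)+Bu(t)+w(t),\\
  y(t) &= Cx(t)+v(t),
\end{align*}
with $x(t)\in\real^n$, $u(t)\in\real^m$, and $y(t)\in\real^l$. The
noises $w$ and $v$ are independent, white, zero-mean, and Gaussian,
with covariances $W\succeq0$ and $V\succ0$. The cost is the long-run
average of $\mathbb{E}[x^\T Qx+u^\T Ru]$, with $Q\succeq0$ and
$R\succ0$. If $(A,B)$ and $(A,W^{1/2})$ are controllable and $(A,C)$
and $(A,Q^{1/2})$ are observable, an optimal controller consists of a
filter and a feedback law \cite{ZDG},
\begin{align}
  \hat x(t+1) &= E\hat x(t)+Fu(t)+Gy(t+1), \label{eq: filter}\\
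  u(t) &= H\hat x(t). \label{eq: feedback}
\end{align}
In terms of the Kalman gain $\Lf$ and the LQR gain $\Klqr$,
\begin{equation}\label{eq: matrices}
  \begin{aligned}
    E&=(I-\Lf C)A, & F&=(I-\Lf C)B,\\
    G&=\Lf, & H&=\Klqr .
  \end{aligned}
\end{equation}
Only $H$ depends on the weights $Q$ and $R$.

Let $\col$ denote vertical stacking, and define the window
\begin{align*}
  \zeta(t)=\col\big(&u(t),\dots,u(t+n-1),\\
                    &y(t+1),\dots,y(t+n)\big).
\end{align*}
We call a matrix $\Klqg$ a \emph{static gain} if
\begin{align}\label{eq: static}
  u(t+n)=\Klqg\,\zeta(t), \qquad t\ge0,
\end{align}
along every solution of \eqref{eq: filter}--\eqref{eq: feedback}, for
any initial estimate and any output sequence. This covers the optimal
trajectories of the plant, and gives the relation \cite[Eq.~(5)]{GAKP}.

Iterating \eqref{eq: filter} gives, for any $u$ and $y$,
\begin{align}\label{eq: unroll}
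  \hat x(t+j)=E^j\hat x(t)+\Phi_j\,\zeta(t), \qquad j=0,\dots,n,
\end{align}
where $\Phi_j$ is the matrix defined by
\begin{align*}
  \Phi_j\zeta(t)=\sum_{k=0}^{j-1}E^{j-1-k}\big(Fu(t+k)+Gy(t+k+1)\big).
\end{align*}
In the notation of \cite{GAKP},
\begin{align*}
  \Phi_n=[\,F_u\;\;F_y\,],\qquad
  \col(\Phi_0,\dots,\Phi_{n-1})=[\,\tilde M_u\;\;\tilde M_y\,],
\end{align*}
where $F_u=[\,E^{n-1}F\;\cdots\;F\,]$,
\begin{align*}
  \tilde M_u=
  \begin{bmatrix}
    0\\ F&0\\ \vdots&\ddots&\ddots\\ E^{n-2}F&\cdots&F&0
  \end{bmatrix},
\end{align*}
and $F_y$, $\tilde M_y$ have $G$ in place of $F$.

The rest of this section serves only to compare our result with the
two formulas for a static gain that appear in \cite{GAKP}. Let
$F_x=\col(H,HE,\dots,HE^{n-1})$ and
\begin{align*}
  \Gamma=\big[\,I-(I_n\otimes H)\tilde M_u\;\;\;
  -(I_n\otimes H)\tilde M_y\,\big].
\end{align*}
Let $\rho(t)$ stack the residuals $u(t+j)-H\hat x(t+j)$ of the
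feedback law for $j=0,\dots,n-1$. By \eqref{eq: unroll},
\begin{align}\label{eq: residual}
  \rho(t)=\Gamma\zeta(t)-F_x\hat x(t).
\end{align}
Let $H_i$ be the $i$-th row of $H$ and $e_i$ the $i$-th canonical
vector of $\real^m$. The matrix $P_i=I_n\otimes e_i^\T$ selects the
entries that belong to the $i$-th input. The following condition is
the observability part of \cite[Assumption 2.1]{GAKP}.

\begin{assumption}{\bf \emph{(Observability from each
      input)}}\label{asmp: obs}
  Each pair $(E,H_i)$ is observable, that is, $P_iF_x$ is invertible
  for $i=1,\dots,m$. \oprocend
\end{assumption}

The first formula, \cite[Eq.~(6)]{GAKP}, is
\begin{align}\label{eq: pinv}
  \Kpinv=H\big(\Phi_n+E^nF_x^\dagger\Gamma\big),
\end{align}
where $\dagger$ denotes the Moore--Penrose pseudoinverse. The second,
\cite[Eq.~(18)]{GAKP}, requires Assumption~\ref{asmp: obs} and defines
a matrix $\Krow$ whose $i$-th row is
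\begin{align}\label{eq: row}
  H_i\big(\Phi_n+E^n(P_iF_x)^{-1}P_i\Gamma\big).
\end{align}
For $m=1$ the two formulas coincide. For $m>1$ static gains are not
unique, as noted in \cite{GAKP}, and the one factored there is
$\Krow$. We use \eqref{eq: pinv} and \eqref{eq: row} as definitions
only, and assume none of their properties.

\section{Separation principle and comparison of static
  gains}\label{sec: main results}
By the Cayley--Hamilton theorem, there is a row vector
$a=[\,a_0\;\cdots\;a_{n-1}\,]$ such that
\begin{align}\label{eq: CH}
  E^n=\sum_{j=0}^{n-1}a_jE^j .
\end{align}
Fix any such vector, and define $K=[\,H\;\;I_m\,]$ and
\begin{align*}
  \Lest=
  \begin{bmatrix}
    F_u-(a\otimes I_n)\tilde M_u & F_y-(a\otimes I_n)\tilde M_y\\
    a\otimes I_m & 0
  \end{bmatrix}.
\end{align*}
With the matrices \eqref{eq: matrices}, these are the control and
estimation matrices of \cite{GAKP}. The matrix $\Lest$ does not
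involve $H$, and is therefore the same for every cost.

\begin{theorem}{\bf \emph{(Data-driven separation
      principle)}}\label{thm: separation}
  Let $E$, $F$, $G$, $H$ be any real matrices of compatible
  dimensions. Every solution of the filter \eqref{eq: filter}, with or
  without feedback, satisfies
  \begin{align}\label{eq: key}
    \Lest\,\zeta(t)=
    \begin{bmatrix}
      \hat x(t+n)-\sum_{j=0}^{n-1}a_j\hat x(t+j)\\[1mm]
      \sum_{j=0}^{n-1}a_ju(t+j)
    \end{bmatrix}.
  \end{align}
  Consequently:
  \begin{itemize}
  \item[(i)] $K\Lest$ is a static gain, that is, \eqref{eq: static}
    holds with $\Klqg=K\Lest$.
  \item[(ii)] Under Assumption~\ref{asmp: obs}, $K\Lest=\Krow$. If in
    addition $m=1$, then $K\Lest=\Kpinv$ and there is no other static
    gain.
  \end{itemize}
\end{theorem}
\smallskip

Theorem~\ref{thm: separation} contains \cite[Theorem 3.1]{GAKP}, and
its proof is given in the Appendix. Equation \eqref{eq: key} explains
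the two blocks of the estimation matrix. The first block returns the
current estimate minus a combination of the previous $n$ estimates,
chosen so that the initial state of the filter drops out. The second
block returns the same combination of the previous $n$ inputs. Under
the feedback $u=H\hat x$, the second block is exactly $H$ times the
amount subtracted in the first. Multiplication by $[\,H\;\;I_m\,]$ adds
this amount back, and leaves $H\hat x(t+n)=u(t+n)$.

With several inputs, it matters which static gain is being factored.
The next result shows that $\Krow$ cannot in general be replaced by
$\Kpinv$ in statement (ii).

\begin{theorem}{\bf \emph{(Pseudoinverse gain when
      $m>1$)}}\label{thm: pinv}
  Let $m\ge2$ and let Assumption~\ref{asmp: obs} hold. Then $\Kpinv$
  is a static gain, and $\Kpinv=K\Lest$ if and only if $E^n=0$.
\end{theorem}
\begin{proof}
  Given a vector $\zeta$, run \eqref{eq: filter} on its samples from
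  $\hat x(0)=F_x^\dagger\Gamma\zeta$. Equations \eqref{eq: unroll} and
  \eqref{eq: residual} give $H\hat x(n)=\Kpinv\zeta$ and
  $\rho(0)=(I-F_xF_x^\dagger)\Gamma\zeta$. Multiplying \eqref{eq: key}
  by $K$ gives $K\Lest\zeta=H\hat x(n)+(a\otimes I_m)\rho(0)$. Since
  $\zeta$ is arbitrary,
  \begin{align}\label{eq: gap}
    K\Lest-\Kpinv=(a\otimes I_m)(I-F_xF_x^\dagger)\Gamma .
  \end{align}
  Under feedback, \eqref{eq: residual} gives
  $\Gamma\zeta(t)\in\Image(F_x)$. Thus \eqref{eq: gap} annihilates
  $\zeta(t)$, and $\Kpinv$ is a static gain.

  The left block of $\Gamma$ is unit lower triangular, so $\Gamma$ has
  full row rank. Also, $F_xF_x^\dagger$ is the orthogonal projector
  onto $\Image(F_x)$. Hence, if \eqref{eq: gap} is zero, then
  $a^\T\otimes e_1=F_x\xi$ for some $\xi$. Applying $P_2$ gives
  $P_2F_x\xi=0$, so $\xi=0$, $a=0$, and $E^n=0$. Conversely, if
  $E^n=0$, then $aP_1F_x=H_1E^n=0$ by \eqref{eq: CH}. Thus $a=0$ and
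  \eqref{eq: gap} is zero.
\end{proof}

\begin{remark}{\bf \emph{(Plants with invertible dynamics)}}
  Write $\Lf=\Sigma C^\T(C\Sigma C^\T+V)^{-1}$, with $\Sigma$ the
  covariance of the prediction error. Then
  \begin{align*}
    \det(I-\Lf C)=\det(I-C\Lf)=\frac{\det V}{\det(C\Sigma C^\T+V)}
  \end{align*}
  is nonzero, so $E$ is invertible whenever $A$ is. For such plants,
  the two gains in Theorem~\ref{thm: pinv} always differ. \oprocend
\end{remark}

\section{Illustrative example}\label{sec: example}
Take $A=B=C=W=Q=I_2$ and $V=R=2I_2$. Both Riccati equations have
solution $2I_2$, so $E=F=G=\frac12I_2$ and $H=-\frac12I_2$. Since $E$
is a multiple of the identity, Assumption~\ref{asmp: obs} fails for
every choice of the cost. Theorem~\ref{thm: separation}(i) still
applies, and $a=[\,-\frac14\;\;1\,]$ gives
\begin{align*}
  \Lest&=\frac14
  \begin{bmatrix}-1&2&-1&2\\-1&4&0&0\end{bmatrix}\otimes I_2,\\
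  K\Lest&=\frac18\begin{bmatrix}-1&6&1&-2\end{bmatrix}\otimes I_2 .
\end{align*}
As a check, let $r(t)=u(t+1)-\frac14u(t)+\frac14y(t+1)$. The
controller enforces $r(t)=0$, and \eqref{eq: static} with this gain
reads $r(t+1)=\frac12r(t)$.

Next, take a scalar plant with two inputs: $A=C=W=Q=1$, $V=2$,
$B=[\,1\;\;1\,]$, and $R=4I_2$. Both Riccati equations have solution
$2$, so $E=G=a=\frac12$, $F=\frac12[\,1\;\;1\,]$, and
$H=-\frac14[\,1\;\;1\,]^\T$. All assumptions of \cite{GAKP} hold, and
\begin{align*}
  K\Lest=\Krow&=\frac18\begin{bmatrix}3&-1&-1\\-1&3&-1\end{bmatrix},\\
  \Kpinv&=\frac18\begin{bmatrix}1&1&-1\\1&1&-1\end{bmatrix}.
\end{align*}
The two gains differ, as Theorem~\ref{thm: pinv} predicts. They agree
on the windows generated by the controller, in which the two inputs
are equal.

\section{Conclusion}\label{sec: conclusion}
We have shown that the data-driven separation principle of \cite{GAKP}
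follows from the difference equation satisfied by the state of the
Kalman filter. The factored gain generates the optimal inputs whether
or not the controller is observable. Observability from each input is
used only to match it with earlier formulas and, for a single input,
to make it unique. We leave open how far this assumption can also be
relaxed when the estimation matrix must be learned from data.

\appendix
\subsection{Proof of Theorem \ref{thm: separation}}
\begin{proof}
  All sums run over $j=0,\dots,n-1$. By \eqref{eq: unroll},
  \begin{align*}
    \hat x(t+n)-\sum_j a_j\hat x(t+j)
    &=\underbrace{\Big(E^n-\sum_j a_jE^j\Big)}_{=\,0}\hat x(t)\\
    &\quad+\Big(\Phi_n-\sum_j a_j\Phi_j\Big)\zeta(t).
  \end{align*}
  The matrix multiplying $\zeta(t)$ is, by definition, the first block
  row of $\Lest$. The second block row maps $\zeta(t)$ to
  $\sum_ja_ju(t+j)$. This proves \eqref{eq: key}.

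  (i) Multiply \eqref{eq: key} by $K=[\,H\;\;I_m\,]$:
  \begin{equation}\label{eq: output}
    \begin{aligned}
      K\Lest\,\zeta(t)&=H\hat x(t+n)\\
      &\quad+\sum_j a_j\big(u(t+j)-H\hat x(t+j)\big).
    \end{aligned}
  \end{equation}
  When $u=H\hat x$, the right-hand side is $u(t+n)$.

  (ii) Given a vector $\zeta$ and an index $i$, run \eqref{eq: filter}
  on the samples of $\zeta$ from
  $\hat x(0)=(P_iF_x)^{-1}P_i\Gamma\zeta$. By \eqref{eq: residual},
  $P_i\rho(0)=0$, so the $i$-th entry of the sum in \eqref{eq: output}
  vanishes at $t=0$. The $i$-th entry of $K\Lest\zeta$ is therefore
  $H_i\hat x(n)=H_i(\Phi_n\zeta+E^n\hat x(0))$, which is the row
  \eqref{eq: row} applied to $\zeta$. Since $\zeta$ and $i$ are
  arbitrary, $K\Lest=\Krow$. If $m=1$, then $P_1=I$, so $\Krow=\Kpinv$
  and $\rho(0)=0$. Every vector $\zeta$ is then the first window of a
  solution of \eqref{eq: filter}--\eqref{eq: feedback}, and
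  \eqref{eq: static} determines the gain.
\end{proof}

\end{document}
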